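# Sharp Sample Sizes for the Consistency of Minimizers in Linear Recourse with Bounded Costs

Claude

*Autonomous unpublished manuscript*

Two-stage linear programs are considered with $k\ge2$ first-stage variables, an $m\times\ell$ recourse matrix of rank $m$, and costs in $[0,1]$ on a polytope. When $m$ and $\ell-m$ exceed an absolute constant, the worst-case expected error of a minimizer of the $n$-sample problem has order $\min\{1,\sqrt{k/n}+\frac kn\log\binom\ell m\}$, however ties are broken. The exact order of the uniform consistency of approximate minimizers is also found. On no polytope of dimension at least two is this rate free of the size of the recourse. The construction also shows that the second-stage term in a feasibility bound of Chen and Luedtke is necessary.

## 1. Introduction

This paper determines how large a sample must be before a stochastic linear program and its sampled version have nearly the same approximate solutions. The program is

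$$\underset{x\in Y}{\text{minimize}}\ \ (Ef)(x)=E f(x,\xi),\tag{$*$}$$

where $Y\subset\mathbb R^k$ is a polytope and

$$f(x,\xi)=\langle q_0,x\rangle+\min\{\langle q(\xi),z\rangle:\ W(\xi)z=d(\xi)+T(\xi)x,\ z\ge0\}.$$

Independent drawings $\xi_1,\dots,\xi_n$ give the sampled problem

$$\underset{x\in Y}{\text{minimize}}\ \ F_n(x)=\frac1n\sum_{i=1}^n f(x,\xi_i).\tag{$**$}$$

Write $\operatorname{gap}(x)=(Ef)(x)-\min_YEf$ and $\operatorname{gap}_n(x)=F_n(x)-\min_YF_n$. For $0<\delta\le1$ put

$$U_n(\delta)=E\max\{\operatorname{gap}_n(x):\operatorname{gap}(x)\le\delta\}.$$

Let $R_n^+$ and $R_n^-$ be the expected largest and smallest values of $\operatorname{gap}(x)$ over the solutions of $(**)$.

The quantity $U_n(\delta)$ measures what Artstein and Wets [2] call the uniform consistency of approximations. Their Example 4.1 shows that the property can fail for a bounded, rapidly oscillating integrand. Their Section 5 shows that it holds for linear recourse on polyhedral sets, but gives no rate. We find that a linear recourse can reproduce such oscillation up to a sample size governed by its number of bases, and no further.

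Specifically, let the costs lie in $[0,1]$, let $W(\xi)$ be $m\times\ell$ of rank $m$, and put

$$\Lambda=\log\binom\ell m,\qquad \mu=\frac{k\Lambda}{n}.$$

Suppose that $k\ge2$ and that $m$ and $\ell-m$ exceed an absolute constant. Then the worst cases of $U_n(\delta)$ and of $R_n^\pm$ equal, up to absolute factors,

$$\mathcal U(\Lambda)=\min\Big\{1,\ \delta+\sqrt{\tfrac kn}+\frac{\mu}{\log(e+\mu/\delta)}\Big\},\qquad \mathcal R(\Lambda)=\min\Big\{1,\ \sqrt{\tfrac kn}+\mu\Big\}$$

respectively. So $(**)$ reaches a small expected error $\epsilon$ at a sample size of order $k/\epsilon^2+k\Lambda/\epsilon$. For instance, with two first-stage variables and $\ell=2m$, an order of $m/\epsilon$ scenarios may be needed even when only $d(\xi)$ is random.

The usual sample bounds rely on a Lipschitz constant; see Shapiro and Nemirovski [14] and Carmon, Livni and Yehudayoff [6]. Without one, Feldman [9] showed that no sample size suffices for general bounded convex costs on a disc. Upper bounds involving the size of a linear recourse were obtained, for the feasibility of sampled solutions, by Chen and Luedtke [7] and by Lam and Li [12]. The experiments in [7] led its authors to suggest that the dependence on the number of second-stage variables might be unnecessary. Our main contribution is the lower bounds.

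Section 2 gives the upper estimate, and Section 3 constructs the recourse used in the examples. Section 4 places it in an arbitrary polytope, and shows that on a cube the worst cases of $U_n$ and $R_n^+$ depend on a large Lipschitz constant $L$ through $\log\log L$. Section 5 treats $R_n^-$. The closing section settles the question from [7].

## 2. An Upper Estimate

We first fix the setting, and then prove the estimate with the help of a counting lemma. The letters $c$ and $C$ denote positive absolute constants, which may vary.

**Assumption 2.1.** The polytope $Y\subset\mathbb R^k$ has nonempty interior, the data are measurable, each $W(\xi)$ is $m\times\ell$ of rank $m$, and $0\le f(x,\xi)\le1$ for all $x\in Y$ and all $\xi$.

**Lemma 2.2.** *Let Assumption 2.1 hold. Given $s\ge k$ scenarios and $0<\kappa\le1$, one can partition $Y$ into at most $(Ce^\Lambda s/(k\kappa))^{2k}$ cells, on each of which each of the $s$ costs oscillates by at most $\kappa$.*

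**Proof.** By duality, $f(\cdot,\xi)$ is on $Y$ the maximum of at most $e^\Lambda$ affine functions, one for each dual vertex. Compare these functions with the multiples of $\kappa$ in $[0,1]$. This gives at most $2se^\Lambda/\kappa$ halfspaces. A family of $H\ge k$ halfspaces in $\mathbb R^k$ has at most $(eH/k)^k$ membership patterns, and these define the cells. □

The next proof splits the cost into a truncated affine part and a nonnegative remainder. This idea is taken from [6].

**Theorem 2.3.** *Under Assumption 2.1, $U_n(\delta)\le C\,\mathcal U(\Lambda)$ and $R_n^+\le C\,\mathcal R(\Lambda)$.*

**Proof.** We may assume $n\ge k$. Write $P$ and $P_n$ for the true and the empirical mean. Let $x^*$ solve $(*)$, with value $v$, and let $\theta=\frac12\min\{\delta,k/n\}$.

Fix an interior point $x_0$ of $Y$, and let $\bar x$ minimize $Ef$ on $(1-\theta)Y+\theta x_0$. Some affine function $A$ supports $Ef$ at $\bar x$ and is at least $v$ on this smaller polytope. Since $A(x_0)\le1$, we have $A\ge(v-\theta)/(1-\theta)\ge v-2\theta$ on $Y$.

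At the interior point $\bar x$, every subgradient of $Ef$ is the expectation of a measurable selection of subgradients of $f(\cdot,\xi)$; see [13]. Hence $A(x)=Pa(x,\cdot)$, with $a$ affine in $x$ and $a\le f$ on $Y$. Put $h=f-a^+$. Both $a^+$ and $h$ take values in $[0,1]$, and

$$v-2\theta\le Pa^+(x)\le (Ef)(x).\tag{2.1}$$

The functions $a(x,\cdot)$ lie in a vector space of dimension at most $k+1$. The standard bound for VC-subgraph classes [15, Section 2.6 and Theorem 2.14.1] therefore gives

$$EZ\le C\sqrt{k/n},\qquad Z=\max_Y|P_na^+-Pa^+|.\tag{2.2}$$

To treat $h$, fix a real $\lambda$ with $|\lambda|\ge1$ and extend the sample to size $Kn$. Given the unordered extended sample, the first $n$ points are drawn without replacement. Hoeffding's comparison with drawing with replacement [10, Theorem 4] bounds the conditional mean of $\exp(\lambda nP_nh(x))$ by $\exp(n(e^\lambda-1)P_{Kn}h(x))$.

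Apply Lemma 2.2 to $f$, and its proof to $a^+$, on the extended sample with $\kappa=e^{-|\lambda|}k/n$. Sum the exponential bound over one point in each cell of the common refinement. By Jensen's inequality, if $K\le Ce^{|\lambda|}$,

$$E\max_Y\big(\lambda P_nh-(e^\lambda-1)P_{Kn}h\big)\le C\frac kn\Big(\Lambda+|\lambda|+\log\frac nk\Big)\le C\big(\mu+|\lambda|\sqrt{k/n}\big).$$

Jensen's inequality also allows us to replace $P_{Kn}$ by $K^{-1}P_n+(1-K^{-1})P$. Taking first $\lambda\ge1$ and $K=\lceil2e^\lambda\rceil$, and then $\lambda=-1$ and $K=2$, we get

$$E\max_Y\big(\tfrac\lambda2P_nh-e^\lambda Ph\big)\le C\big(\mu+\lambda\sqrt{k/n}\big),\tag{2.3}$$

$$EZ'\le C\big(\mu+\sqrt{k/n}\big),\qquad Z'=\max_Y(Ph-3P_nh).\tag{2.4}$$

If $\operatorname{gap}(x)\le\delta$, then (2.1) gives $Ph(x)\le2\delta$ and $\operatorname{gap}_n(x)\le2\delta+2Z+P_nh(x)$. The first claim follows from (2.2) and (2.3) with $\lambda=\log(e+\mu/\delta)$.

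If $x$ solves $(**)$, then $P_nh(x)\le F_n(x^*)-Pa^+(x)+Z$. Consequently

$$\operatorname{gap}(x)\le Pa^+(x)-v+3P_nh(x)+Z'\le4\theta+3(F_n(x^*)-v)+3Z+Z'.$$

Since $EF_n(x^*)=v$, the second claim follows from (2.2) and (2.4). □

## 3. A Recourse That Reads Binary Digits

We now construct a recourse that tests the digits of an integer encoded by a point of the plane. The number of digits is proportional to $\Lambda$.

**Assumption 3.1.** We have $k\ge2$ and $\min\{m,\ell-m\}\ge C_0$, where $C_0$ is a sufficiently large absolute constant.

Call $(m,\ell-m)$ the *shape* of a recourse. Shapes add when value functions are added. Either entry can be increased without changing the cost, by adding equations that set new variables to zero or by adding zero columns.

For an integer $0\le t<2^B$, the $i$th *Gray bit* of $t$ is the sum modulo 2 of its binary digits in positions $i$ and $i+1$, where $0\le i<B$. The Gray bits identify these integers with $\{0,1\}^B$. A *pattern* is a set of integers obtained by prescribing some Gray bits, or the empty set.

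We encode integers on one of two curves, each equipped with a biaffine function of $u=(u',u'')$ and $y=(y',y'')$:

$$\begin{aligned}&\text{(P)}\quad p_t=(-t,t^2),&&\psi(u,y)=u''+y''-2u'y';\\ &\text{(H)}\quad p_t=(4^t,4^{-t}),&&\psi(u,y)=\tfrac14(u'y''+u''y'-2).\end{aligned}$$

In both cases $\psi(p_t,p_t)=0$.

Repeated reflections were used to describe polygons by small linear programs by Ben-Tal and Nemirovski [3] and Kaibel and Pashkovich [11]. Polytopes with the largest planar shadows are studied by Amenta and Ziegler [1]. We fold many times in each step, and add labels through which the right-hand side selects a pattern.

**Proposition 3.2.** *There is an absolute constant $0<c_0\le\frac14$ with the following property. Let Assumption 3.1 hold, let $1\le B\le c_0\Lambda$ be an integer, and choose either curve. There are fixed $W,q,T$, with $W$ of full row rank and of shape at most $(m/8,(\ell-m)/8)$, and a vector $d_S$ for each pattern $S$, such that*

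$$g_S(u)=\min\{\langle q,z\rangle:Wz=d_S+Tu,\ z\ge0\}$$

*is finite, nonnegative and nonincreasing in each coordinate on $\mathbb R^2$, and*

$$g_S(p_t)=\tfrac12\mathbf 1_S(t),\qquad t=0,\dots,2^B-1.\tag{3.1}$$

*In case* (H)*, moreover, $g_S\le1$ on $\mathbb R^2_+$, and $g_S$ has Lipschitz constant at most $4^{4^B}$ in each coordinate.*

**Proof.** Let $J,\rho$ be positive integers with $B\le J\rho\le2B$, to be chosen at the end, and let $r=2^\rho$.

*Folding.* At level $j=1,\dots,J$ put $h=r^{j-1}$. For a digit $b\in\{0,\dots,r-1\}$ define

$$\iota_{j,b}(t)=\begin{cases}bh+t&b\text{ even},\\ bh+h-1-t&b\text{ odd}.\end{cases}$$

Each integer $0\le t<r^J$ has unique digits $b_j=b_j(t)$ such that $t_0=0$, $t_j=\iota_{j,b_j}(t_{j-1})$ and $t_J=t$. The map $\iota_{j,b}$ writes $b$ above the lower binary digits, and complements those digits when $b$ is odd. It therefore preserves the lower Gray bits, and the $j$th group of $\rho$ Gray bits of $t$ consists of the Gray bits of $b_j$.

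Consider the sets of digits obtained by prescribing Gray bits, together with their complements. There are at most $2r^2$ such sets; list them as $D_1,D_2,\dots$. Every pattern is given by conditions $b_j(t)\in D_{\sigma_j}$, $j=1,\dots,J$. We write $\bar\sigma_j$ for the index of the complement of $D_{\sigma_j}$.

*Separation.* Fix a level $j$ and suppress it in $\iota_{j,b}$. There is an affine map $A_b$ of the plane that sends $p_t+(0,\zeta)$ to $p_{\iota_bt}+(0,\zeta)$ in case (P), and $\zeta p_t$ to $\zeta p_{\iota_bt}$ in case (H), for all real $t,\zeta$. Let $\Omega_j$ be the smallest axis-parallel rectangle containing $p_0,\dots,p_{h-1}$. We claim that for $y\in\Omega_j$, $s\in\{0,\dots,h-1\}$ and digits $a,b$,

$$\psi(p_{\iota_as},A_by)-\psi(p_s,y)\quad\begin{cases}=0&\text{if }a=b,\\ \ge\frac12&\text{if }a\ne b.\end{cases}\tag{3.2}$$

First, for real $t\in[0,h-1]$ and $a\neq b$,

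$$|\iota_bt-\iota_as|\ge1+\max\{|t-s|,\ \min(t,h-1-t)\}.\tag{3.3}$$

Indeed, for adjacent digits the left side equals $1+t+s$ or $1+(h-1-t)+(h-1-s)$, and otherwise it is at least $h+1$.

In case (P), write $y=p_t+(0,\zeta)$ with $t\in[0,h-1]$. Then $\psi(p_s,y)=(t-s)^2+\zeta$, and (3.2) follows.

In case (H), write $y=\zeta p_t$. Membership in $\Omega_j$ gives $t\in[0,h-1]$ and $\zeta\ge4^{-\min(t,h-1-t)}$. With $\phi(x)=4^x+4^{-x}$ we have $4\psi(p_s,y)+2=\zeta\phi(|t-s|)$, which settles the case $a=b$. On $[0,\infty)$ the function $\phi$ increases and satisfies $\phi(x+1)\ge2\phi(x)$. So for $a\ne b$, (3.3) shows that the difference in (3.2) is at least $\frac18\zeta\phi(|\iota_bt-\iota_as|)\ge\frac12$. This proves the claim.

*A polytope.* Let $V_j\subset\mathbb R^7$ be the convex hull of the points $(y,A_by,\omega)$, where $y$ is a corner of $\Omega_j$, $b$ is a digit, and the label $\omega$ is either $(0,0,0)$ or $(1,\sigma,\sigma^2)$ with $b\in D_\sigma$. There are at most $12r^3$ such generators, in a fixed dimension. Hence $V_j$ is described by at most $r^C$ inequalities. Define

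$$V=\{(y_0,\dots,y_J,\omega_1,\dots,\omega_J):\ (y_{j-1},y_j,\omega_j)\in V_j\text{ for all }j\}.$$

On $V$ we have $y_0=p_0$. For each $t$, the polytope $V$ contains the *path* $y_j=p_{t_j}$, with any labels allowed for the digits $b_j(t)$.

Put $w_\sigma(\omega)=\langle(1-\sigma^2,2\sigma,-1),\omega\rangle$. Its value is $1-(\sigma-\sigma')^2$ at the label of $\sigma'$, and $0$ at the zero label. For a fixed $t$ put $\Delta_j=\psi(p_{t_j},y_j)-\psi(p_{t_{j-1}},y_{j-1})$. Throughout $V$,

$$\psi(p_t,y_J)=\sum_j\Delta_j,\qquad \Delta_j\ge0,\qquad w_\sigma(\omega_j)\le1,\tag{3.4}$$

$$w_\sigma(\omega_j)\le2\Delta_j\quad\text{if }b_j(t)\notin D_\sigma.\tag{3.5}$$

The sum telescopes. The inequalities are affine, so it suffices to check them at the generators of $V_j$, where they follow from (3.2). For (3.5), note that a generator with $w_\sigma>0$ has its digit in $D_\sigma$, hence different from $b_j(t)$.

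We shall also use $\widehat V=\{(\tau v,\tau):v\in V,\ 0\le\tau\le1\}$. This polytope is described by the homogenized inequalities of $V$ and by $0\le\tau\le1$.

*A recourse with few rows.* Define

$$g_S(u)=\max_{v\in V}\Big[\tfrac12-\sum_j\big(1-w_{\sigma_j}(\omega_j)\big)-\psi(u,y_J)\Big]^+.\tag{3.6}$$

At $u=p_t$ the bracket is at most $\frac12$ by (3.4), and for $t\in S$ the path attains this value. If $t\notin S$, choose $j$ with $b_j(t)\notin D_{\sigma_j}$ and write $w=w_{\sigma_j}(\omega_j)$. The bracket is then at most $\frac12-\frac12(1-w)-\frac12w=0$. This proves (3.1).

Monotonicity holds because $y_J'\le0$ in case (P) and $y_J\in[0,4^{r^J}]^2$ in case (H). The latter inclusion also gives the Lipschitz bound. It gives $\psi(u,y_J)\ge-\frac12$, and hence $g_S(u)\le1$, for $u\ge0$.

Formula (3.6) is the maximum over $\widehat V$ of a linear function with coefficient vector $d_S+Tu$. Write $\widehat V=\{\hat v:W^T\hat v\le q\}$. Duality gives the required form, and $W$ has full row rank because $\widehat V$ is bounded. The shape is at most $(CJ,Jr^C)$.

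*A recourse with few more columns than rows.* The partial derivatives of $\psi(p_t,\cdot)$, $0\le t<r^J$, are nonnegative. Let $K$ be the largest of them, and define instead

$$g_S(u)=\min_{v\in V,\ 0\le\tau\le1}\Big[1-\frac\tau2-\frac\tau2\sum_jw_{\bar\sigma_j}(\omega_j)+K\|(\tau y_J-u)^+\|_1\Big]^+.\tag{3.7}$$

Monotonicity and the Lipschitz bound are immediate, and $\tau=0$ gives $g_S\le1$ on $\mathbb R^2_+$. Let $u=p_t$. The path with zero labels and $\tau=1$ gives the value $\frac12$. If $t\notin S$, the label of $\bar\sigma_j$ is allowed at some level, and using it gives $0$. If $t\in S$, then (3.4), (3.5) and $\psi(p_t,0)\ge-\frac12$ yield

$$\frac\tau2\sum_jw_{\bar\sigma_j}(\omega_j)\le\tau\psi(p_t,y_J)\le\psi(p_t,\tau y_J)+\frac{1-\tau}2\le K\|(\tau y_J-p_t)^+\|_1+\frac{1-\tau}2.$$

So the bracket is at least $\frac12$, and (3.1) holds.

In the variables of $\widehat V$, (3.7) is a linear program. To move the dependence on $S$ to the right-hand side, replace $\tau w_{\bar\sigma_j}(\omega_j)$ by a variable bounded above by $w_\sigma(\tau\omega_j)+d_{j,\sigma}$ for every $\sigma$. Take $d_{j,\sigma}=0$ for $\sigma=\bar\sigma_j$, and large otherwise. There are at most $CJ$ free variables and $Jr^C$ inequalities. Splitting the variables and adding slacks gives full row rank and a shape at most $(Jr^C,CJ)$.

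*Choice of parameters.* Let $m_-\le m_+$ be the numbers $m$ and $\ell-m$ in order. Use (3.6) if $m=m_-$, and (3.7) otherwise. Let $C_1$ bound the constants in the two shapes. Put $J_0=\lfloor2^{-C_1-3}m_-\rfloor$, and let $\rho_0\ge1$ be the largest integer with $J_02^{C_1\rho_0}\le m_+/8$. All $J\le J_0$ and $\rho\le\rho_0$ give an allowed shape, and

$$J_0\rho_0\ge c\,m_-\log(e\ell/m_-)\ge c_0\Lambda.$$

Now take $\rho=\min\{\rho_0,B\}$ and $J=\lceil B/\rho\rceil$. □

We call a problem *elementary* if it satisfies Assumption 2.1, has finitely many scenarios, and has deterministic $W$ and $q$. When $k\le m$ we require $T$ to be deterministic as well, so that only $d$ is random.

**Remark 3.3.** Put $I=\lceil k/4\rceil$, so that $2I\le k$, and let $u^1,\dots,u^I:Y\to\mathbb R^2$ be affine. With a random $T$, a scenario $(i,S)$ can be given the cost $g_S(u^i(x))$ directly. If $k\le m$, a fixed $T$ suffices. Indeed, by monotonicity,

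$$g_S(u^i(x))=\min\{g_S(u):\ u\le u^{i'}(x)+d_{i'},\ i'=1,\dots,I\},$$

where $d_i=0$ and the other $d_{i'}$ are large. This adds $(2I,4)$ to the shape, and $2I\le m/2+2$.

## 4. Uniform Consistency on a Given Polytope

We show that the size of the recourse affects the rate on every polytope of dimension at least two. We then determine the exact order on a cube, with or without a Lipschitz bound.

The sampling argument is in the spirit of [2, Example 4.1] and [9]. The planar example in [9] uses a curved boundary. Here the hyperbola (H) is placed near a vertex instead.

**Lemma 4.1.** *For every $k$-dimensional polytope $Y$ and every $H>1$ there is an affine map $u:Y\to\mathbb R^k_+$ whose image contains $[1/H,H]^k$.*

**Proof.** We use induction, the case $k=0$ being trivial. Let $u_k\ge0$ be an affine function on $Y$ that vanishes exactly on a facet. On this facet choose $u_1,\dots,u_{k-1}$ for the parameter $2H$. Extend them affinely, and add multiples of $u_k$ to make them nonnegative at all vertices of $Y$. The image of $Y$ is convex, and contains both $[1/(2H),2H]^{k-1}\times\{0\}$ and a point with positive last coordinate. It thus contains $[1/H,H]^{k-1}\times[0,\epsilon]$ for some $\epsilon>0$. Rescale $u_k$. □

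**Theorem 4.2.** *Let Assumption 3.1 hold, let $Y\subset\mathbb R^k$ be any polytope with nonempty interior, and let $n\ge1$. Some elementary problem on $Y$ has $R_n^+\ge c\min\{1,\mu\}$. If $\log(e+\mu/\delta)\le c\Lambda$, some elementary problem on $Y$ has*

$$U_n(\delta)\ge c\min\Big\{1,\frac\mu{\log(e+\mu/\delta)}\Big\}.$$

**Proof.** Let $1\le B\le c_0\Lambda$. Apply Lemma 4.1 with $H=4^{2^B}$, and group $2I$ coordinates of $u$ into pairs $u^1,\dots,u^I$. We use the costs $g_S(u^i(x))$ of case (H), which lie in $[0,1]$.

Every assignment of $IB$ Gray bits, $B$ for each pair, is realized by a point of $Y$ at which each pair is the corresponding $p_t$. Call such a point a grid point. Each pattern used below omits some integer, so by monotonicity all costs vanish where $u=(H,\dots,H)$. Thus $\min Ef=\min F_n=0$. With probability $1-\pi$ the scenario will carry the empty pattern.

For the first claim, with probability $\pi=\min\{1,IB/(2n)\}$ choose one of the $IB$ bits uniformly and prescribe it to be $0$. Consider the grid point whose bits equal $1$ exactly at the sampled positions. It has $F_n=0$, so it solves $(**)$. In expectation at least half of the positions are not sampled. Hence

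$$R_n^+\ge\tfrac14\min\{1,IB/(2n)\}.\tag{4.1}$$

For the second claim, let $1\le a\le B$ be an integer with $2^a\ge IB/(n\delta)$. Form $G=I\lfloor B/a\rfloor$ disjoint groups of $a$ bits, each within one pair. With probability $\pi=\min\{1,G/n\}$ choose a group uniformly, and prescribe for it a uniform value in $\{0,1\}^a$. Every grid point has $\operatorname{gap}=\pi2^{-a-1}\le\delta$.

The expected number of groups met by the sample is at least $G(1-e^{-n\pi/G})\ge n\pi/2$. Some grid point agrees with a sampled value in every group that is met, and each such group contributes at least $1/(2n)$ to $F_n$ at that point. Hence

$$U_n(\delta)\ge\pi/4\ge\tfrac14\min\{1,IB/(2an)\}.\tag{4.2}$$

Take $B=\lfloor c_0\Lambda\rfloor$ and $a=\lceil\log_2(e+\mu/\delta)\rceil$. □

In particular, for any $n$ and $\delta$, a sufficiently large recourse over a triangle has $U_n(\delta)\ge c$. The other terms of $\mathcal U$ and $\mathcal R$ come from familiar examples.

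**Example 4.3.** Let Assumption 3.1 hold and let $Y=[0,1]^k$. The deterministic cost $x_1$ has $U_n(\delta)=\delta$.

Next put $I'=\min\{I,n\}$ and $s=n/I'\ge1$, and let $0\le\theta\le\frac12$. For $i\le I'$, let the costs $x_i$ and $1-x_i$ have probabilities $(1+\theta)/(2I')$ and $(1-\theta)/(2I')$. The problem is elementary: one row suffices with a random $T$, and $2I'$ inequalities switched on and off by $d$ suffice with a fixed $T$.

We have $\operatorname{gap}(x)=\theta\sum_{i\le I'} x_i/I'$ and $F_n(x)=\text{const}+\sum X_ix_i/n$, where $X_i$ is the difference of the two counts. It has mean $\theta s$, variance between $3s/4$ and $s$, and fourth central moment at most $Cs^2$. The Hölder and Paley–Zygmund inequalities give

$$\operatorname{Prob}\{X_i<\theta s-c\sqrt s\}\ge c.$$

For $\theta=0$ this yields $U_n(\delta)\ge c/\sqrt s$. For $\theta$ a small multiple of $1/\sqrt s$ it yields $R_n^-\ge c/\sqrt s$, because $X_i<0$ forces $x_i=1$ in every solution of $(**)$. Note that $1/\sqrt s\ge\frac12\min\{1,\sqrt{k/n}\}$.

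The bounds in [6] and [14] contain the logarithm of the Lipschitz constant. On a polytope with few facets an iterated logarithm is enough, because one can cover in the Hilbert projective metric.

**Theorem 4.4.** *Let $k\ge2$ and $k+1\le L\le\infty$, where $L=\infty$ imposes no Lipschitz condition. For a polytope with $N$ facets put $\Lambda_L=\min\{\Lambda,\ \log(\frac Nk\log L)\}$.*

(a) *Let Assumption 2.1 hold, and let each $f(\cdot,\xi)$ be $L$-Lipschitz in a fixed norm in which $Y$ has diameter at most $1$. Then $U_n(\delta)\le C\,\mathcal U(\Lambda_L)$ and $R_n^+\le C\,\mathcal R(\Lambda_L)$.*

(b) *Let Assumption 3.1 hold, and let $Y=[0,1]^k$ with the maximum norm. For all $n$ and $\delta$ there is an elementary $L$-Lipschitz problem with $U_n(\delta)\ge c\,\mathcal U(\Lambda_L)$, and one with $R_n^+\ge c\,\mathcal R(\Lambda_L)$.*

**Proof.** (a) Theorem 2.3 used $\Lambda$ only through Lemma 2.2. It therefore suffices to prove that lemma, for finite $L$, with $\frac Nk\log L$ in place of $e^\Lambda$.

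Let $s_1,\dots,s_N$ be the affine slacks of the facets, normalized to have maximum $1$ on $Y$. At the centroid $x_0$ each is at least $1/(k+1)$. Put $\tau=\kappa/(4L)$ and $\tilde x=(1-\tau)x+\tau x_0$. Passing from $x$ to $\tilde x$ changes each cost by at most $\kappa/4$, and $s_i(\tilde x)\in[\tau/(k+1),1]$.

Partition $Y$ by comparing each $s_i(\tilde x)$ with the powers of $1-\kappa/2$ in this interval. This uses at most $CN\kappa^{-2}\log L$ halfspaces, so there are at most $(C\frac Nk\kappa^{-2}\log L)^k$ cells. If $x$ and $y$ share a cell, then $s_i(\tilde y)\ge(1-\frac\kappa2)s_i(\tilde x)$ for all $i$. Hence $\tilde y=(1-\frac\kappa2)\tilde x+\frac\kappa2x_1$ for some $x_1\in Y$. Convexity gives $f(\tilde y,\xi)\le f(\tilde x,\xi)+\kappa/2$, so the oscillation on the cell is at most $\kappa$.

(b) Put $B=\lfloor c_0\Lambda_L\rfloor$, $\mu_L=k\Lambda_L/n$ and $a=\lceil\log_2(e+\mu_L/\delta)\rceil$. If $B\ge1$, run the proof of Theorem 4.2 with $u(x)=4^{2^B}x$. The costs have Lipschitz constant at most $2\cdot4^{2^B+4^B}\le\exp(16^B)$. This is at most $L$, since $2\log L\ge e^{4B}$.

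Now (4.1) supplies the last term of $\mathcal R(\Lambda_L)$ when $B\ge1$, and (4.2) supplies the last term of $\mathcal U(\Lambda_L)$ when $B\ge a$. When the respective condition fails, that term is at most $Ck/n$, and it is absorbed by the square-root term after truncation at $1$. Example 4.3 supplies the other terms. Choose the example that belongs to the largest term. □

## 5. Inconsistency of Every Sampled Minimizer

In the examples of Theorem 4.2 the sampled problem has good solutions as well as bad ones. We now show that no rule for breaking ties improves the worst case.

Burla and Livni [4] construct unique sampled minimizers that perform badly, for Lipschitz convex costs in a dimension proportional to the sample size. Here the dimension may be two. A small random linear cost records the sample in a single integer. The record resembles a counting Bloom filter [8], with extra levels that detect overflow at a constant number of bits per scenario.

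**Theorem 5.1.** *Under Assumption 3.1, for every $n$ there is an elementary problem, on a product of polygons and intervals, with $R_n^-\ge c\,\mathcal R(\Lambda)$.*

**Proof.** By Example 4.3 it suffices to obtain $R_n^-\ge c\min\{1,\mu\}$. Let $B=\lfloor c_0\Lambda\rfloor$, and let $M=2^D$ be the largest power of two with $11M\le B$.

*The record.* Lay out consecutive registers $a=0,\dots,D$ in the binary digits of an integer, starting from the least significant end. Register $a$ has $M/2^a$ fields of $a+3$ bits, followed by $D$ spare bits. The total length is at most $8M+D(D+1)\le10M<B$.

Item $j\in\{0,\dots,M-1\}$ owns field number $j_a=\lfloor j/2^a\rfloor$ of register $a$. Let $\gamma_j$ be the integer that has the value $1$ in each field owned by $j$, and zeros elsewhere. Call a field *quiet* if its three leading bits are equal. Let $S_j$ be the set of integers in which all fields owned by $j$ are quiet. This is a pattern, obtained by setting certain Gray bits to $0$. So the integer $t^\circ$ whose Gray bits are all $1$ lies in no $S_j$.

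Given nonnegative integer counts $N_j$, put $\bar t=2^B-1$ and

$$\hat t=\bar t-\sum_jN_j\gamma_j,\qquad Z_a(j)=\sum_{j':\,j'_a\le j_a}N_{j'}\,2^{-(a+3)(j_a-j'_a)}.$$

Note that $Z_D(j)=\sum N_{j'}$. We claim that if $\sum N_{j'}\le M$, then $0<\hat t\le\bar t$ and

$$N_j\ge1\ \Longrightarrow\ \hat t\notin S_j,\tag{5.1}$$

$$Z_a(j)<2^a\text{ for all }a\ \Longrightarrow\ \hat t\in S_j.\tag{5.2}$$

The spare bits prevent carries between registers in $\sum N_j\gamma_j$, which gives the range of $\hat t$. In this sum, the field of $j$ in register $a$ holds $\lfloor Z_a(j)\rfloor$ modulo $2^{a+3}$. Subtraction from $\bar t$ complements all bits and preserves quietness. This proves (5.2).

For (5.1) we first note that $Z_{a+1}(j)\ge Z_a(j)/2$. Indeed, a distance $\nu=j_a-j'_a\ge0$ becomes a distance between $0$ and $\lceil\nu/2\rceil$ at the next level, and $(a+4)\lceil\nu/2\rceil\le(a+3)\nu+1$. If $N_j\ge1$, then $Z_0(j)\ge1$. Let $a$ be the largest index with $Z_a(j)\ge2^a$. Then $Z_a(j)<4\cdot2^a$, by the preceding inequality if $a<D$, and by $Z_D(j)\le M$ if $a=D$. The leading bits of this field of the sum are therefore $001$, $010$ or $011$. This proves (5.1).

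*The program.* Use case (P). Let $\Pi$ be the convex hull of $p_0,\dots,p_{\bar t}$, and let $Y=\Pi^I\times[0,1]^{k-2I}$, with pairs $u^1,\dots,u^I$. By convexity, $0\le g_S\le\frac12$ on $\Pi$, and $g_\emptyset=0$ there.

With probability $\pi=\min\{1,IM/(100n)\}$ choose $(i,j)$ uniformly, and charge

$$\frac14+\frac\eta n\sum_{i'=1}^I\big\langle(2\bar t,1),u^{i'}\big\rangle-2\eta\gamma_j(u^i)'+g_{S_j}(u^i).\tag{5.3}$$

Otherwise omit the last two terms. Choose $\eta>0$ so small that the terms containing it total at most $\pi/100$ in absolute value on $Y$. The costs then lie in $[0,1]$.

The problem is elementary. This is clear when $T$ may be random. For a fixed $T$, take one convex nonincreasing function $\chi$ with $M+1$ sufficiently long linear pieces, of slopes $0$ and $-2\eta\gamma_j$. On $\Pi$, the constant and the random linear term in (5.3) together equal $\chi((u^i)'+d')+d''$ for suitable $d',d''$. Such a function has a representation of shape at most $(CM,C)$ through its epigraph. It has one of shape at most $(C,CM)$ by duality over the polygon spanned by its coefficient vectors. Since $M\le c_0\ell$, one of the two fits within $(m/8,(\ell-m)/8)$, provided $c_0$ was chosen small. Remark 3.3 then applies to the sum of this function and $g_S$.

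*Its sampled solutions.* Let $N_{ij}$ count the scenario $(i,j)$, and let $\hat t_i$ be formed from the counts of pair $i$. Up to a constant,

$$nF_n(x)=\sum_i\Big(\eta\,\psi(p_{\hat t_i},u^i)+\sum_jN_{ij}\,g_{S_j}(u^i)\Big).$$

Suppose $\sum_jN_{ij}\le M$. Since $\psi(p_s,p_t)=(s-t)^2$, the first term of the $i$th summand is minimized over $\Pi$ only at $p_{\hat t_i}$. The other terms are nonnegative, and they vanish there by (5.1). So every solution of $(**)$ has $u^i=p_{\hat t_i}$.

Call $(i,j)$ *missed* if the counts of pair $i$ satisfy $Z_a(j)<2^a$ for all $a$. In that case $\sum_{j'}N_{ij'}<M$, and by (5.2) every solution has $g_{S_j}(u^i)=\frac12$.

Each count has mean at most $\lambda=1/100$. The variable $Z_a(j)$ is a sum of $n$ independent terms in $[0,1]$, so its mean and variance are both at most $2\lambda2^a$. Chebyshev's inequality gives

$$\operatorname{Prob}\{(i,j)\text{ is not missed}\}\le\sum_a3\lambda2^{-a}\le0.06.\tag{5.4}$$

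Compare any solution with a point whose pairs all equal $p_{t^\circ}$. The gap of the solution is at least $\pi/2$ times the fraction of missed scenarios, less $\pi/50$. By (5.4), $R_n^-\ge\pi/4\ge c\min\{1,\mu\}$. □

Theorems 2.3, 4.4(b) with $L=\infty$, and 5.1 together give the orders announced in the introduction. The polygon $\Pi$ has $2^B$ edges, and we do not know whether Theorem 5.1 holds on a cube.

## 6. Incomplete Recourse

We finally allow the recourse to be infeasible, and use the inequality form of [7]. The second stage has $n_2$ free variables and $m_2>n_2$ inequalities.

For a box of first-stage decisions and a fixed confidence, [7, Corollary 5] shows that a sample of order

$$\frac k\epsilon\Big(n_2\log\frac{em_2}{n_2}+\log\frac1\epsilon\Big)$$

suffices for a basic solution of $(**)$ to have a feasible recourse with probability at least $1-\epsilon$. When the objective is deterministic and the solution is unique, the bound of Calafiore and Campi [5] has no second-stage term. With a sampled objective that term is necessary, including its logarithmic factor.

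**Theorem 6.1.** *Let $k\ge2$, $m_2>n_2\ge C_0$, $0<\epsilon\le\frac12$, and*

$$n\le c\,\frac{kn_2}\epsilon\log\frac{em_2}{n_2}.$$

*There is a feasible two-stage linear program of these dimensions on a box, with finitely many scenarios and deterministic $W$ and $q$, that has the following property. With probability at least $\frac34$, every solution of $(**)$ has an infeasible recourse with probability greater than $\epsilon$.*

**Proof.** Take the polytope $V$ of case (P), and put

$$K_S=\Big\{u:\ y_J\le u\text{ and }\sum_jw_{\bar\sigma_j}(\omega_j)\ge1\text{ for some }v\in V\Big\}.$$

As for (3.7), this set is described with at most $CJ$ variables and $Jr^C$ inequalities, and $S$ enters only the right-hand side. The choice of parameters in Proposition 3.2, with $n_2,m_2$ in place of $m_-,m_+$, gives $B\ge c\,n_2\log(em_2/n_2)$.

We need two facts. First, $p_t\in K_S$ exactly when $t\notin S$. The labelled path gives one direction. Conversely, $y_J\le p_t$ implies $\psi(p_t,y_J)\le0$, so for $t\in S$ the sum of the $w_{\bar\sigma_j}(\omega_j)$ is nonpositive by (3.4) and (3.5).

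Second, if $0<t<2^B$ and $u\in K_S\setminus\{p_t\}$, then $\psi(p_t,u)>0$. Indeed, $\psi(p_t,u)\ge\psi(p_t,y_J)\ge0$, and the first inequality is strict unless $u=y_J$. If $\psi(p_t,y_J)=0$, then every $\Delta_j$ vanishes. By (3.2), only generators with the digit $b_j(t)$ can then occur at level $j$, and induction gives $y_J=p_t$.

Now use the scenarios of Theorem 5.1 with $\pi=2\epsilon$. Replace $\Pi$ by the rectangle $[-\bar t,0]\times[0,\bar t^{\,2}]$, and replace the cost $g_{S_j}(u^i)$ by the constraint $u^i\in K_{S_j}$. The remaining scenario imposes no constraint, which is arranged by relaxing right-hand sides. The linear costs in (5.3) are kept, through a random $T$. A point whose pairs all equal $p_{t^\circ}$ is feasible in every scenario.

Let $(i,j)$ be missed. If pair $i$ occurs in the sample, the two facts and (5.1) force $u^i=p_{\hat t_i}$ in every solution, and this point lies outside $K_{S_j}$ by (5.2). If pair $i$ does not occur, the linear cost forces $u^i=(-\bar t,0)$. There $\psi(p_{\bar t},u^i)<0$, so again $u^i\notin K_{S_j}$.

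The bound on $n$ keeps the mean of each count below $1/100$, so (5.4) applies. By Markov's inequality, with probability at least $0.88$ more than half of the scenarios $(i,j)$ are missed. Their total probability then exceeds $\pi/2=\epsilon$. □
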